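# Necessary and sufficient conditions for the universal approximation of transformer-type architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which maps a transformer-type architecture can approximate. Cheng, Lin, Shen and Li proved that token distinguishability suffices for the universal approximation property (UAP) in $L^p$. We replace this condition by an exact criterion on single layers. For any continuous token-mixing family that can be scaled down, the UAP for a permutation group $G$ holds if and only if the dependency graph is strongly connected and every permutation symmetry of the family lies in $G$. More generally, we identify all approximable continuous maps, both in $L^p$ and in the uniform norm. For uniform approximation, embedding dimension $d_{\rm in}+d_{\rm out}$ suffices. For dense attention this holds at all sequence lengths simultaneously, improving the known bound $d_{\rm in}+3d_{\rm out}$. Finally, $O(\log(1/\varepsilon))$ mixing layers suffice for $L^p$ error $\varepsilon$, and this order is optimal in general.

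## 1 Introduction

A transformer [2] alternates attention, which mixes tokens, with feedforward maps, which treat each token separately. Many substitutes for softmax attention are in use, including linear attention [3], sparse masks and pooling. This raises a basic question: *exactly which maps can be approximated with a given token-mixing mechanism?*

Early universality theorems were constructions for particular mechanisms [4–6]. Cheng, Lin, Shen and Li [1] then studied general blocks
$$X_{t+1/2}=X_t+g(X_t),\qquad X_{t+1}=X_{t+1/2}+h(X_{t+1/2}),\tag{1}$$
where $X_t\in\mathbb R^{d\times n}$, the map $g$ mixes tokens and $h$ is token-wise. Their main theorem gives the UAP in $L^p$ for $d\ge2$, provided compositions of mixing layers distinguish the tokens of every finite dataset up to symmetry. This condition is not necessary. It also leaves open the uniform norm, and the expressive power of architectures that are not universal.

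Our approach is to record which equalities between tokens a single mixing layer can never break. There are finitely many such patterns, and we show that they are the only obstruction to approximation. The contributions are as follows.

- We characterize the continuous maps approximable in $L^p$, for every $d\ge1$ (Theorem 1). This contains the main theorem of [1] and gives a necessary and sufficient condition for the UAP.
- We prove a corresponding characterization in the uniform norm (Theorem 2). Flows need no extra embedding dimension, and general maps need only $d_{\rm in}+d_{\rm out}$.
- We show that the $L^p$ error decays exponentially in the number of mixing layers, and that no faster general rate is possible (Theorem 3).
- We apply the results to kernel, sparse and causal attention, allowing RMS normalization. In particular, one attention layer suffices for the non-analytic attention of [3], which answers a question in [1].

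Comparisons follow the statements. Appendix A reviews related work and credits the techniques used.

## 2 Problem formulation

A sample $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ is in *general position* if its tokens are distinct. We write $[n]=\{1,\dots,n\}$, and $F_i(X)$ for the $i$-th token of $F(X)$. The norm $\|\cdot\|$ is the maximum over entries. A map defined on tokens acts on samples token by token.

### 2.1 Transformer architecture

Let $\mathcal G$ be a family of continuous self-maps of $\mathbb R^{d\times n}$ containing $0$, and let $\mathcal H$ be a family of continuous self-maps of $\mathbb R^d$. Throughout, we assume that $\mathcal H$ is *spanning*: it is closed under multiplication by real scalars, and its linear span is dense in $C(\mathbb R^d;\mathbb R^d)$ for uniform convergence on compact sets.

The nonlinearity and affine-invariance condition of [1] implies this assumption (Appendix C.1).

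A *network* is a finite composition of mixing layers $\mathrm{Id}+g$, $g\in\mathcal G$, and feedforward layers $\mathrm{Id}+h$, $h\in\mathcal H$. These are exactly the compositions of blocks (1). We denote the set of networks by $\mathcal T$, and the set of those with at most $m$ mixing layers by $\mathcal T_m$. A bar denotes closure under uniform convergence on compact sets.

**Definition 1.** The family $\mathcal G$ is *scalable* if $tg\in\mathcal G$ whenever $g\in\mathcal G$ and $|t|\le1$. It is *attenuable* if, for every $g\in\mathcal G$, finite set of samples $D$ and $\delta>0$, there is $g'\in\mathcal G$ with $\|g'\|<\delta$ on $D$ and
$$g_i(X)\ne g_j(Y)\ \Longrightarrow\ g'_i(X)\ne g'_j(Y)\qquad(X,Y\in D,\ i,j\in[n]).$$

Attention with a trainable value or output matrix is scalable. Scalable families are attenuable, and so are the analytically parametrized families of [1, Theorem 2] (Appendix C.1).

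### 2.2 Universal approximation and preserved patterns

Following [1], an architecture has the *$G$-UAP*, for $G\le S_n$, if it approximates every continuous $G$-equivariant map in $L^p(K)$ for every compact $K$. Here $1\le p<\infty$ is fixed.

A pair of samples $(X,Y)$ has $2n$ token positions, which we call *slots*.

**Definition 2.** A *pattern* $\pi$ is an equivalence relation on the $2n$ slots. Let $\Delta_\pi$ be the linear space of pairs in which related slots carry equal tokens. A map $F$ *preserves* $\pi$ if
$$(X,Y)\in\Delta_\pi\ \Longrightarrow\ (F(X),F(Y))\in\Delta_\pi .$$
A family preserves $\pi$ if all its members do. A *matching* is a pattern that relates no two distinct slots of the same sample.

The definition also makes sense when input and output tokens have different dimensions. *The pattern of a pair* relates exactly its equal tokens. Pairs with pattern $\pi$ are dense in $\Delta_\pi$.

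A matching is the same as a bijection $\sigma:S\to S'$ between subsets of $[n]$, imposing $x_k=y_{\sigma(k)}$ for $k\in S$. Preserving a permutation means commuting with it. Preserving $\mathrm{id}_S$ means that the outputs in $S$ depend only on the inputs in $S$.

**Definition 3.** A map is *compatible* with $\mathcal G$ if it preserves every matching preserved by $\mathcal G$. It is *fully compatible* if it preserves every pattern preserved by $\mathcal G$.

Token-wise maps preserve all patterns. Hence every element of $\overline{\mathcal T}$ is fully compatible.

The *dependency graph* of $\mathcal G$ has an edge $i\to j$, for $i\ne j$, if $g_i$ depends on $x_j$ for some $g\in\mathcal G$. Let $R(i)$ be the set of vertices reachable from $i$, including $i$. Let $\operatorname{Sym}(\mathcal G)$ be the group of permutations commuting with every $g\in\mathcal G$.

## 3 Main results

We say that a network $T$ *resolves* $F$ on a set $D$ of samples if
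$$T_i(X)=T_j(Y)\ \Longrightarrow\ F_i(X)=F_j(Y)\qquad(X,Y\in D,\ i,j\in[n]).$$

**Theorem 1.** *Let $d\ge1$ and let $F:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ be continuous. Consider the statements:*

- *(a) $F$ lies in the $L^p(K)$-closure of $\mathcal T$ for every compact $K$.*
- *(b) On every finite set of samples in general position, some network resolves $F$.*
- *(c) $F$ is compatible with $\mathcal G$.*

*Then (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c). If $\mathcal G$ is attenuable, all three are equivalent, and*
$$\mathcal T\text{ has the }G\text{-UAP}\iff\text{the dependency graph is strongly connected and }\operatorname{Sym}(\mathcal G)\subseteq G.\tag{2}$$

The proof of [1, Theorem 1] works with continuous $G$-equivariant layers. For these, token distinguishability gives (b) for every equivariant $F$. Thus (b) $\Rightarrow$ (a) recovers that theorem and extends it to $d=1$.

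Criterion (2) involves no datasets, compositions or analyticity. For example, an attenuable $S_n$-equivariant family with $n\ge2$ has the $S_n$-UAP exactly when one of its members is not token-wise.

Attenuability cannot be omitted from (2). Let $n\ge2$ and $\mathcal G=\{0,g\}$, where $\mathrm{Id}+g$ replaces each token by the mean. Every network is then token-wise or has $n$ equal output tokens. Neither kind approximates $F_i(X)=x_i+\sum_jx_j$.

In the uniform norm, samples with repeated tokens can no longer be ignored, so all patterns matter. Let $\mathrm{In}$ pad each token of $\mathbb R^{d_{\rm in}}$ with zeros, and let $\mathrm{Out}$ read coordinates $d_{\rm in}+1,\dots,d_{\rm in}+d_{\rm out}$.

**Theorem 2.** *Let $d\ge2$ and let $\mathcal G$ be scalable.*

1. *Let $V$ be a complete, locally Lipschitz vector field on $\mathbb R^{d\times n}$. All flow maps of $V$ belong to $\overline{\mathcal T}$ if and only if $V$ is fully compatible.*
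2. *Let $d\ge d_{\rm in}+d_{\rm out}$. A continuous map $F:\mathbb R^{d_{\rm in}\times n}\to\mathbb R^{d_{\rm out}\times n}$ is a locally uniform limit of maps $\mathrm{Out}\circ T\circ\mathrm{In}$, $T\in\mathcal T$, if and only if it is fully compatible.*

The mixing layers need not be differentiable or Lipschitz. The closest general result [9] concerns linear equivariant layers with unbounded width, and describes the closure through the separation power of entire networks. Theorem 2 allows nonlinear mixing at fixed width, with a condition on single layers.

**Theorem 3.**

1. *Let $\mathcal G$ be attenuable. There are $C,c>0$, depending only on $\mathcal G$ and $n$, such that every continuous compatible $F$ and every cube $K=I^{d\times n}$ satisfy*
$$\inf_{T\in\mathcal T_m}\|T-F\|_{L^p(K)}\le Ce^{-cm/p}\,|K|^{1/p}\,\|F\|_{C(K)}\qquad(m\ge0).$$
2. *For $n\ge2$, there is a smooth, scalable, $S_n$-equivariant family with the $S_n$-UAP such that the target $F_i(X)=\sum_jx_j$ satisfies*
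$$\inf_{T\in\mathcal T_m}\|T-F\|_{L^p([0,1]^{d\times n})}\ge\tfrac18\,2^{-m(1+n/p)}.$$
*For $n=2$, one layer of this family distinguishes the tokens of any two samples in general position from different orbits.*

The upper bound is independent of the modulus of continuity of $F$. By [1, Theorem 2], if $m$ analytically parametrized layers distinguish every pair of samples, then $m$ mixing layers give the UAP. Part 2 shows that this becomes false when "analytic" is weakened to "smooth".

## 4 Applications to practical architectures

Let $k$ be any positive continuous kernel and let the sets $\mathcal N(i)\subseteq[n]$ be nonempty. Let $\nu$ be the identity or the RMS normalization $\nu(x)=x/\sqrt{\|x\|_2^2/d+\epsilon_0}$, with $\epsilon_0>0$. We consider the scalable family
$$g_i(X)=\frac{\sum_{j\in\mathcal N(i)}k(W_Q\nu(x_i),W_K\nu(x_j))\,W_V\nu(x_j)}{\sum_{j\in\mathcal N(i)}k(W_Q\nu(x_i),W_K\nu(x_j))}.\tag{3}$$
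The feedforward maps may also be pre-normalized, since $\{h\circ\nu:h\in\mathcal H\}$ is spanning.

### 4.1 Kernel-based attention

**Corollary 1.** *Let $\mathcal N(i)=[n]$ for all $i$.*

1. *$\mathcal T_1$ has the $S_n$-UAP for every $d\ge1$.*
2. *Let $\Omega\subset\mathbb R^{d_{\rm in}}$ be compact, and give its probability measures $\mathcal P(\Omega)$ the weak topology. Let $\Lambda:\Omega\times\mathcal P(\Omega)\to\mathbb R^{d_{\rm out}}$ be continuous and let $d\ge d_{\rm in}+d_{\rm out}$. For every $\varepsilon>0$, one network with weights independent of $n$ satisfies*
$$\Big\|(\mathrm{Out}\circ T\circ\mathrm{In})_i(X)-\Lambda\Big(x_i,\tfrac1n\textstyle\sum_j\delta_{x_j}\Big)\Big\|<\varepsilon\quad\text{for all }n,\ X\in\Omega^n,\ i\in[n].$$

Part 1 removes both kernel hypotheses of [1, Corollary 1] and covers the $\mathrm{elu}+1$ kernel of [3]. Part 2 improves on the softmax theorem of Furuya, de Hoop and Peyré [7], which uses dimension $d_{\rm in}+3d_{\rm out}$ and up to $d_{\rm out}$ heads.

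### 4.2 Sparse attention

Regard $\mathcal N$ as a directed graph, with automorphism group $\operatorname{Aut}(\mathcal N)$.

**Corollary 2.** *If $\mathcal N$ is strongly connected with diameter $r$, then $\mathcal T_{r+1}$ has the $\operatorname{Aut}(\mathcal N)$-UAP. For some such $\mathcal N$, $\mathcal T_r$ does not.*

The second assertion corrects the layer count in the last sentence of [1, Corollary 2], which would give $r$.

**Corollary 3.** *Let $\mathcal G$ be attenuable with $R(i)=[i]$ for all $i$, as for full or sliding-window causal attention. A continuous $F$ is approximable in $L^p$ on all compact sets if and only if each $F_i$ depends only on $x_1,\dots,x_i$. No positional encoding is needed.*

### 4.3 Other mixing mechanisms

Fix any continuous $S_n$-equivariant map $g$ that is not token-wise. By (2), the family $\{tg:|t|\le1\}$ has the $S_n$-UAP. For $n\ge2$, this covers every frozen softmax head with $W_V\ne0$, because its output at a zero query token is $W_V$ times the mean.

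It also covers coordinatewise max pooling, which fails token distinguishability. Indeed, with $v=(1,\dots,1)$, max-pooling layers translate $(0,v,3v)$ and $(0,2v,3v)$ by the same vector at every depth. The hypothesis of [1, Theorem 1] is therefore not necessary.

Max pooling also separates the two compatibility notions. It preserves the pattern of $((a,a,b),(a,b,b))$, whereas the sum of the tokens does not. So it approximates the sum in $L^p$ but not uniformly; compare [20].

## 5 Conclusion

For scalable continuous mixing families, the patterns preserved by single layers determine the approximable maps: matchings in $L^p$, and all patterns in the uniform norm.

Several limitations remain. We do not bound the number of feedforward layers, and the constants in Theorem 3 deteriorate rapidly with $n$. We do not claim that $d_{\rm in}+d_{\rm out}$ is minimal. Discontinuous mixers such as top-$k$ attention, and mean-subtracting normalization before the feedforward maps, fall outside our assumptions.

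## A Detailed related works

**Approximation results for transformers.** The framework and the role of token separation come from [1], which builds on the contextual mappings of [4–6]. For softmax attention, [7] proves uniform approximation at all lengths. The sequel [8] characterizes the closure of causal softmax transformers with a positional coordinate on regular sequences of all lengths, using dimension $d_{\rm in}+1+3d_{\rm out}$. Our causal result concerns fixed length and general mixers.

**Approximation and interpolation under symmetry.** Entry-wise separation was identified in [9] as the relevant notion for equivariant approximation. Finite datasets can be interpolated with generic equivariant vector fields [10], and with two frozen Gaussian attention blocks without feedforward layers [11]. Our theorems use feedforward layers, need no genericity, and concern approximation on whole compact sets.

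**Origins of the techniques.** The spaces $\Delta_\pi$ are the synchrony subspaces of [16], taken for two copies of the system. Describing a closed class of operations by its invariant relations follows the viewpoint of [17]. Lemma 2 for $d\ge2$ is a variant of results in [14], and Lemma 3 adapts the grid argument of [1, 13]. Splitting classes until they stabilize is the idea of Weisfeiler–Leman colour refinement. Commutators of flows are standard in geometric control [21], and Stone–Weierstrass arguments for attention appear in [7]. The proof of Theorem 3 borrows from colour-coding [18] and from list decoding followed by hashing [22]. Encoding finite sets by sums comes from [15], and gathering a graph through distinct node labels appears in [19].

## B Proofs of Theorems 1–3

### B.1 Preliminary lemmas

Let $\mathcal S$ be a set of continuous self-maps of a Euclidean space that contains $\mathrm{Id}$ and is closed under composition. Define $\mathfrak L(\mathcal S)$ as the set of continuous vector fields $V$ such that, for every compact $K$,
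$$\inf_{S\in\mathcal S}\|S-(\mathrm{Id}+tV)\|_{C(K)}=o(|t|)\qquad(t\to0).$$
Both signs of $t$ are included. Replacing $\mathcal S$ by $\overline{\mathcal S}$ does not change the infimum.

**Lemma 1.** *(i) $\overline{\mathcal S}$ is closed under composition. (ii) $\mathfrak L(\mathcal S)$ is a closed linear space. (iii) If $V\in\mathfrak L(\mathcal S)$ is complete and locally Lipschitz, its flow maps lie in $\overline{\mathcal S}$.*

*Proof.* Part (i) follows from uniform continuity on compact sets.

For (ii), approximate $\mathrm{Id}+tV$ on $K$ and $\mathrm{Id}+tW$ on a compact neighbourhood of $K$, each within $o(t)$. The composition is $\mathrm{Id}+t(V+W)+o(t)$ by uniform continuity of $W$. Scalar multiples follow by rescaling $t$. Closedness holds because replacing $V$ by $V'$ changes the infimum by at most $|t|\,\|V-V'\|_{C(K)}$.

For (iii), it suffices to treat time one. Choose $S_k=\mathrm{Id}+V/k+o(1/k)$ on a compact neighbourhood of the trajectories from $K$. The errors of its iterates satisfy $e_{l+1}\le(1+C/k)e_l+o(1/k)$. Hence the first $k$ iterates stay in that neighbourhood and $e_k\to0$. ∎

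Apply this to $\mathcal T_0$, acting on $\mathbb R^d$. Since $\mathcal H\subseteq\mathfrak L(\mathcal T_0)$ is spanning, every continuous token-wise field lies in $\mathfrak L(\mathcal T_0)$. Thus all flows of Lipschitz token-wise fields lie in $\overline{\mathcal T_0}$.

A *token-wise shear* is a map $x\mapsto x+\varphi(Px)e$, where $e$ is a Euclidean unit vector, $P$ is the orthogonal projection onto $e^\perp$, and $\varphi$ is continuous.

**Lemma 2.** *Any map from a finite subset of $\mathbb R^d$ to $\mathbb R^d$ can be approximated by elements of $\mathcal T_0$ that are injective on this subset. If $d\ge2$, any injective such map is realized exactly by a composition of token-wise shears.*

*Proof.* Let the map be $u_k\mapsto w_k$. After a small perturbation, the $w_k$ are distinct. It suffices to realize the map in $\overline{\mathcal T_0}$.

For $d\ge2$, choose orthonormal coordinates in which the $u_k$ have distinct first coordinates and the $w_k$ have distinct second coordinates. Shears depending on the first coordinate set coordinates $2,\dots,d$ to their targets. A shear depending on the second coordinate then sets the first. Taking the profiles Lipschitz makes each shear the time-one flow of a Lipschitz field.

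For $d=1$, the flow of a bump field moves one point anywhere between its neighbours. Thus all order-preserving relocations are available, and it remains to change the order.

Choose a non-affine $h\in\mathcal H$ and a number $s\ne0$ strictly between two of its secant slopes. Then $\phi=\mathrm{Id}-h/s\in\mathcal T_0$ has secant slopes of both signs. So there are $a<b<c$ with $\phi(b)$ strictly above, or strictly below, both $\phi(a)$ and $\phi(c)$. The cases are symmetric, and we take the first.

Every $y$ in $J=(\max\{\phi(a),\phi(c)\},\phi(b))$ has a least preimage $\ell(y)$ in $(a,b)$, which increases with $y$. It also has a preimage in $(b,c)$. Place the rightmost point at such a preimage in $(b,c)$, place the others in $\ell(J)$, and apply $\phi$. This inserts the rightmost point at any chosen place among the others. These moves generate all orderings. ∎

**Lemma 3.** *Let $K=I^{d\times n}$. Divide $I^d$ into cubes of side $\delta$, with set of centres $\Gamma$. Suppose $T\in\mathcal T_m$ resolves a continuous $F$ on a set $D\subseteq\Gamma^n$ with $|D|\ge(1-\rho)|\Gamma|^n$. If $\omega$ is the modulus of continuity of $F$ on $K$, then*
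$$\inf_{S\in\mathcal T_m}\|S-F\|_{L^p(K)}\le|K|^{1/p}\big(2\|F\|_{C(K)}\rho^{1/p}+\omega(\delta)\big).$$

*Proof.* Define $a(T_i(X))=F_i(X)$ for $X\in D$, and set $a=0$ on the remaining tokens of $T(\Gamma^n)$. Then $a\circ T=F$ on $D$, and $\|a\circ T-F\|\le2\|F\|_{C(K)}$ on $\Gamma^n$. By Lemma 2, we may replace $a$ by some $f\in\mathcal T_0$ with arbitrarily small error.

Let $q_\tau\in\overline{\mathcal T_0}$ be the flow of $\dot z=\sin(2\pi(z-\min I)/\delta)$ in every coordinate. It preserves $K$. As $\tau\to\infty$, it converges almost everywhere to the map $q$ sending each cell to its centre. By dominated convergence, $f\circ T\circ q$ lies in the $L^p(K)$-closure of $\mathcal T_m$. The bound follows because the cells have equal volume and $\|F\circ q-F\|\le\omega(\delta)$. ∎

At most a fraction $n^2/|\Gamma|$ of $\Gamma^n$ fails to be in general position. This fraction tends to zero with $\delta$.

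**Lemma 4.** *Let $\mathcal G$ be attenuable, $g\in\mathcal G$ and $\gamma>0$. Let $E$ be a finite set of samples and $a$ any map from its tokens to $\mathbb R^d$. There is $S\in\mathcal T_1$ such that, for $X,Y\in E$,*
$$S_i(X)=S_j(Y)\ \Longrightarrow\ x_i=y_j\ \text{ and }\ \|g_i(a(X))-g_j(a(Y))\|<\gamma.$$

*Proof.* By Lemma 2, choose $f\in\mathcal T_0$ injective on the tokens of $E$, with $\|g\circ f-g\circ a\|<\gamma/2$ on $E$. Apply Definition 1 on $f(E)$, with $\delta$ less than half the least distance between its distinct tokens. Put $S=(\mathrm{Id}+g')\circ f$.

If $S_i(X)=S_j(Y)$, the choice of $\delta$ forces $f(x_i)=f(y_j)$. Hence $x_i=y_j$ and $g'_i(f(X))=g'_j(f(Y))$. The latter gives $g_i(f(X))=g_j(f(Y))$, and the estimate follows. ∎

### B.2 Proof of Theorem 1

**(b) $\Rightarrow$ (a).** Enlarge $K$ to a cube. Apply Lemma 3 to the grid samples in general position and let $\delta\to0$.

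**(a) $\Rightarrow$ (b).** Let $D$ be a finite set of samples in general position. Choose $\gamma>0$ smaller than all distances between distinct tokens of $F(D)$. Perturb each distinct token of $D$ independently and uniformly in a small cube, so that every perturbed sample $\tilde X$ satisfies $\|F(\tilde X)-F(X)\|<\gamma/4$.

By general position, each $\tilde X$ is uniform on a full-dimensional cube. By (a) and Markov's inequality, some network $T$ satisfies
$$\Pr\big(\|T(\tilde X)-F(\tilde X)\|\ge\gamma/4\big)<1/|D|\qquad(X\in D).$$
So one perturbation has $\|T(\tilde X)-F(X)\|<\gamma/2$ for all $X\in D$. Lemma 2 and continuity of $T$ give $f\in\mathcal T_0$ with $\|T(f(X))-F(X)\|<\gamma/2$ on $D$. Then $T\circ f$ resolves $F$.

**(b) $\Rightarrow$ (c).** Let $\mathcal G$ preserve a matching $\pi$, and let $(X,Y)$ have pattern $\pi$. Both samples are in general position. A network resolving $F$ on $\{X,Y\}$ preserves $\pi$, so $(F(X),F(Y))\in\Delta_\pi$. By density and continuity, $F$ preserves $\pi$.

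**(c) $\Rightarrow$ (b) for attenuable $\mathcal G$.** Among the networks that resolve $\mathrm{Id}$ on $D$, choose $T$ maximizing the number of distinct tokens in $T(D)$. For $X,Y\in D$, let $\pi$ be the pattern of $(T(X),T(Y))$. Then $(X,Y)\in\Delta_\pi$, so $\pi$ is a matching.

Suppose $\mathcal G$ does not preserve $\pi$. There are then $g\in\mathcal G$ and $(A,B)\in\Delta_\pi$ with $g_i(A)\ne g_j(B)$ at two related slots. Since $\pi$ is the exact pattern of $(T(X),T(Y))$, some map $a$ on tokens satisfies $a(T(X))=A$ and $a(T(Y))=B$.

Apply Lemma 4 to $T(D)$ with $\gamma=\|g_i(A)-g_j(B)\|$. The network $S\circ T$ keeps all distinct tokens distinct and separates these two slots, contradicting maximality. Hence $\mathcal G$ preserves $\pi$, and so does $F$. Thus $(F(X),F(Y))\in\Delta_\pi$, which shows that $T$ resolves $F$.

**Criterion (2).** We first record a fact about matchings.

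> (M) If $\mathcal G$ preserves $\sigma:S\to S'$, then no edge leaves $S$ or $S'$, and $\sigma$ is an isomorphism of the induced subgraphs. Conversely, if no edge leaves $S$, then $\mathcal G$ preserves $\mathrm{id}_S$.

Indeed, preservation says that $g_k(X)=g_{\sigma(k)}(Y)$ for $k\in S$ whenever $x_l=y_{\sigma(l)}$ for all $l\in S$. Varying an unmatched token shows that no edge leaves $S$ or $S'$. Varying a matched pair shows that edges correspond. The converse follows by changing the tokens outside $S$ one at a time.

If the graph is strongly connected, (M) shows that the nonempty preserved matchings are exactly the elements of $\operatorname{Sym}(\mathcal G)$. If these lie in $G$, every $G$-equivariant map is compatible, which gives the $G$-UAP.

If the graph is not strongly connected, some $R(i)\ne[n]$. Then $\mathrm{id}_{R(i)}$ is preserved by $\mathcal G$, but not by the equivariant map $F_k(X)=\sum_jx_j$.

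Finally, let $\sigma\in\operatorname{Sym}(\mathcal G)\setminus G$. Take $X$ in general position and a continuous function $\chi$ equal to $1$ at $X$ and $0$ at its other permutations. For $w\ne0$, the map $F_k(Z)=w\sum_{\tau\in G}\chi(\tau Z)$ is $G$-equivariant. Since $F(X)\ne0=F(\sigma X)$, it does not preserve $\sigma$.

In both cases (c) fails for an equivariant target, so the $G$-UAP fails. ∎

### B.3 Proof of Theorem 2

Write $\mathfrak L=\mathfrak L(\mathcal T)$. It contains all continuous token-wise fields and, by scalability, all of $\mathcal G$. We will show that it consists exactly of the fully compatible continuous fields.

**Lemma 5.** *If $V\in\mathfrak L$ and $\varphi:\mathbb R^d\to\mathbb R^d$ is continuous, then $\varphi\circ V\in\mathfrak L$.*

*Proof.* Trigonometric polynomials are dense on compact sets. By Lemma 1(ii), it suffices to treat
$$W_i(X)=w\cos(\xi\cdot V_i(X)+b).$$
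For $\xi=0$ this field is token-wise. Otherwise we may assume $\xi\cdot w=1$, since such vectors $w$ span $\mathbb R^d$.

Consider the fields $\alpha(z)=w\sin(\xi\cdot z)$ and $\beta_\theta(z)=w\cos(\xi\cdot z+\theta)$ on $\mathbb R^d$, with flows $\alpha^s$ and $\beta_\theta^s$. Their bracket is constant:
$$D\beta_\theta\,\alpha-D\alpha\,\beta_\theta=-w\cos\theta.$$
All derivatives of both fields are bounded uniformly in $z$ and $\theta$. Taylor expansion therefore gives, uniformly in $z$ and $\theta$,
$$\beta_\theta^{-s}\circ\alpha^{-s}\circ\beta_\theta^{s}\circ\alpha^{s}(z)=z-s^2w\cos\theta+O(s^3).\tag{4}$$
Translations change the phase:
$$\beta_b^{s}(z+v)-v=\beta_{b+\xi\cdot v}^{s}(z).\tag{5}$$

Fix $s>0$ and a compact $K$, and let $\eta\to0$ through nonzero values of either sign. The token-wise maps
$$A^\pm(x)=\eta\,\alpha^{\pm s}(x/\eta),\qquad B^\pm(x)=\eta\,\beta_b^{\pm s}(x/\eta)$$
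are flows of Lipschitz fields, so they lie in $\overline{\mathcal T}$. Choose networks $S^\pm=\mathrm{Id}\pm\eta V+o(\eta)$ on a compact neighbourhood of $K$, and set
$$C=S^-\circ B^-\circ S^+\circ A^-\circ S^-\circ B^+\circ S^+\circ A^+\in\overline{\mathcal T}.$$

Start from $X\in K$. Each of the eight factors moves the sample by $O(|\eta|)$. By uniform continuity, $V$ equals $V(X)+o(1)$ at every intermediate sample.

Follow the $i$-th token in the coordinate $z=x/\eta$. There $S^\pm$ acts as $z\mapsto z\pm V_i(X)+o(1)$. The maps $A^\pm$ and $B^\pm$ act as $\alpha^{\pm s}$ and $\beta_b^{\pm s}$, whose Lipschitz constants do not depend on $\eta$. Equations (4) and (5) now give, uniformly on $K$,
$$C(X)=X-\eta s^2\big(W(X)+O(s)\big)+o(\eta).$$
Putting $t=-\eta s^2$ yields
$$\limsup_{t\to0}\frac1{|t|}\inf_{T\in\mathcal T}\|T-(\mathrm{Id}+tW)\|_{C(K)}=O(s).$$
The left side is independent of $s$, so it is zero. ∎

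For a continuous $f:\mathbb R^{d\times n}\times[n]\to\mathbb R$, write $fw$ for the field with tokens $f(X,i)w$. Define
$$\mathcal A=\{f: fw\in\mathfrak L\text{ for all }w\in\mathbb R^d\}.$$
By Lemma 5, it suffices to check one nonzero $w$, and a field lies in $\mathfrak L$ exactly when its $d$ coordinate functions lie in $\mathcal A$. The lemma also shows that $\mathcal A$ is closed under squaring. Hence $\mathcal A$ is a closed algebra. It contains every continuous function of $x_i$ alone, and the coordinates of every $g\in\mathcal G$.

Call a map $\Psi$ *safe* if $(f\circ\Psi)(X,i):=f(\Psi(X),i)$ lies in $\mathcal A$ for all $f\in\mathcal A$. Compositions of safe maps are safe.

**Lemma 6.** *Let $e$ be a unit vector and $P$ the orthogonal projection onto $e^\perp$.*

*(i) Positive dilations and $P$ are safe.*

*(ii) For $u\in\mathcal A$, the map $\Psi_i(X)=x_i+u(PX,i)e$ lies in $\overline{\mathcal T}$ and is safe. In particular, token-wise shears are safe.*

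*Proof.* (i) For $\delta>0$, let $L=\delta\,\mathrm{Id}$ or $L=P+\delta ee^\top$. Both $L$ and $L^{-1}$ are flows of linear token-wise fields. For $f\in\mathcal A$,
$$L^{-1}\circ\big(\mathrm{Id}+tfe+o(t)\big)\circ L=\mathrm{Id}+t\delta^{-1}(f\circ L)e+o(t).$$
Hence $L$ is safe. Letting $\delta\to0$ in the second case shows that $P$ is safe.

(ii) Let $f\in\mathcal A$, $U=fe$ and $t\in\mathbb R$. Let $K\subset K'$ be compact, and choose networks $S_k=\mathrm{Id}+(t/k)U+o(1/k)$ on $K'$. For $Z\in K$ and $l\le k$, put $Z^l=S_k^l(Z)$. As long as the earlier iterates lie in $K'$,
$$Z^l=Z+\frac tk\sum_{r<l}U(Z^r)+o(1),\qquad PZ^l=PZ+o(1).\tag{6}$$
These estimates are uniform in $Z$ and $l$ as $k\to\infty$ with $t$ fixed.

First take $f=u\circ P$, which lies in $\mathcal A$ by (i), and $t=\pm1$. Let $K'$ contain a unit neighbourhood of the segments from $Z$ to $Z+tU(Z)$, $Z\in K$. The second estimate in (6) gives $U(Z^r)=U(Z)+o(1)$. By induction the iterates stay in $K'$, and $Z^k\to Z\pm U(Z)$. Thus $\Psi=\mathrm{Id}+U$ and $\Psi^{-1}=\mathrm{Id}-U$ lie in $\overline{\mathcal T}$.

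Next let $f\in\mathcal A$ be arbitrary, let $K'$ be the closed unit neighbourhood of $K$, and let $|t|$ be small. By (6), the iterates stay within $O(|t|)+o(1)$ of $Z$. Choose $k=k(t)$ sufficiently large and put $S=S_k^k$. By (6) and uniform continuity of $f$ and $u$, we obtain, uniformly on $K$ as $t\to0$,
$$S_i(Z)=z_i+tf(Z,i)e+o(t),\qquad|u(PS(Z),i)-u(PZ,i)|\le t^2.$$
Apply this with $Z=\Psi(X)$, where $X$ ranges over a compact set. Since $PZ=PX$,
$$(\Psi^{-1}\circ S\circ\Psi)_i(X)=S_i(Z)-u(PS(Z),i)e=x_i+tf(\Psi(X),i)e+o(t).$$
The composition on the left lies in $\overline{\mathcal T}$, so $f\circ\Psi\in\mathcal A$. ∎

**Proposition 1.** *$\mathfrak L$ is the space of fully compatible continuous fields.*

*Proof.* Networks are fully compatible and each $\Delta_\pi$ is a closed linear space. Hence every element of $\mathfrak L$ is fully compatible.

For the converse, fix any samples $X,Y$. Let $\pi$ relate two slots when all functions in $\mathcal A$ agree on them. Related slots carry equal tokens, because $\mathcal A$ contains the coordinates of $x_i$. We claim that $\mathcal G$ preserves $\pi$.

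A real vector space is not a finite union of proper subspaces. So some $u\in\mathcal A$ takes distinct values on the classes of $\pi$. Since $d\ge2$, we can choose $e$ such that $P$ is injective on the set of tokens of $X$ and $Y$. By Lemmas 2 and 6, some safe token-wise map $\psi$ satisfies $\psi(Px)=x$ on this set. Then
$$\Psi_i(Z)=z_i+u(\psi(PZ),i)e$$
is safe, and it equals $z_i+u(Z,i)e$ for $Z\in\{X,Y\}$.

Two of these tokens coincide exactly when the original tokens and the values of $u$ both coincide, as one sees by applying $P$. So $(\Psi(X),\Psi(Y))$ has pattern exactly $\pi$.

Let $(A,B)$ be any pair with pattern $\pi$. Lemmas 2 and 6 give a safe token-wise $\psi'$ sending $(\Psi(X),\Psi(Y))$ to $(A,B)$. For $g\in\mathcal G$, the coordinates of $g\circ\psi'\circ\Psi$ lie in $\mathcal A$. By the definition of $\pi$, we get $(g(A),g(B))\in\Delta_\pi$. The claim follows by density.

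Now let $V$ be continuous and fully compatible. By the claim, $V_i(X)=V_j(Y)$ whenever $\mathcal A$ does not separate $(X,i)$ from $(Y,j)$. By Stone–Weierstrass, a unital algebra of continuous real functions on a compact Hausdorff space approximates every continuous function that agrees on the pairs the algebra does not separate. Applying this on each $K\times[n]$ shows that the coordinates of $V$ lie in $\mathcal A$. ∎

*Proof of Theorem 2.* In part 1, sufficiency follows from Proposition 1 and Lemma 1(iii). Conversely, flow maps in $\overline{\mathcal T}$ are fully compatible, and hence so is their derivative at time zero.

In part 2, necessity holds because $\mathrm{In}$ and $\mathrm{Out}$ are token-wise. For sufficiency, let $u_k(X,i)$ be the $k$-th coordinate of $F_i$, evaluated on the first $d_{\rm in}$ rows of $X$. Proposition 1 gives $u_k\in\mathcal A$. By Lemma 6(ii), the map adding $u_k$ to coordinate $d_{\rm in}+k$ lies in $\overline{\mathcal T}$. The composition $\Psi$ of these $d_{\rm out}$ maps satisfies $\mathrm{Out}\circ\Psi\circ\mathrm{In}=F$. ∎

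### B.4 Proof of Theorem 3

**Upper bound.** Fix a grid $\Gamma$ as in Lemma 3 and an integer $k\ge1$. Let $D_0\subseteq\Gamma^n$ consist of the samples in general position.

Starting from $T=\mathrm{Id}$, we perform rounds. Each round applies Lemma 4 to $T(D_0)$ and replaces $T$ by $S\circ T$. Call the tokens of $T(D_0)$ *colours*. The new colour of a slot determines its old colour, so each sample always has $n$ distinct colours. We need the number of rounds to be independent of $\Gamma$.

*Step 1: short lists.* We attach to each colour $c$ a list $\Lambda(c)\subseteq\Gamma$, initially $\{c\}$.

For each edge $i\to j$, fix $g\in\mathcal G$ and a sample $A=(a_1,\dots,a_n)$ such that
$$z\mapsto g_i(a_1,\dots,a_{j-1},z,a_{j+1},\dots,a_n)$$
is nonconstant. Being continuous, this map takes infinitely many values.

In a round for this edge, choose points $z_c$, one per colour, at which the map takes distinct values. Let $\gamma$ be smaller than the distances between these values. Give each colour an independent uniform role $r(c)\in[n]$. Apply Lemma 4 with
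$$a(c)=\begin{cases}z_c,&r(c)=j,\\ a_{r(c)},&r(c)\ne j.\end{cases}$$

Call $X$ *lucky* if $r(T_l(X))=l$ for all $l$. Given the past, this has probability $n^{-n}$. Among lucky samples, the new colour at position $i$ determines the old colour at position $j$, by the choice of $\gamma$.

Each new colour inherits the list of its old colour. If it occurs at position $i$ of a lucky sample, add the list of that sample's old colour at position $j$. This is well defined, and the maximum list size at most doubles.

Perform $n$ sweeps through the edges, with a block of $k$ rounds for each edge in each sweep. There are at most $n^3k$ rounds, so all lists have size at most $L=2^{n^3k}$.

Let $D_1$ consist of the samples that are lucky at least once in every block. By averaging, fix an outcome with
$$|D_0\setminus D_1|\le n^3(1-n^{-n})^k|D_0|.$$
For $X\in D_1$, induction shows that after $s$ sweeps the list at position $i$ contains $x_l$ for every $l$ within distance $s$ of $i$. At the end, it contains $x_l$ for all $l\in R(i)$. Denote the resulting network by $T^1$.

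*Step 2: few competitors.* By (M), the $j$-th output of any compatible map depends only on the tokens in $R(j)$. This applies to $F$ and to all networks.

Fix $X\in D_1$. If $Y\in D_1$ and $T^1_j(Y)=T^1_i(X)$, all tokens of $Y|_{R(j)}$ lie in $\Lambda(T^1_i(X))$. Hence at most $n^2L^n$ pairs $(j,Y|_{R(j)})$ arise in this way. Choose one representative $Y\in D_1$ for each, and call the set of representatives $\mathcal Y(X)$.

*Step 3: separating competitors.* Call a pair $(X,Y)$ *settled* if $\mathcal G$ preserves the pattern of $(T(X),T(Y))$. A settled pair keeps its pattern in all later rounds.

Let $N$ be the number of matchings not preserved by $\mathcal G$. If $N=0$, all pairs are settled and no further rounds are needed. Otherwise, for each such matching $\pi$, fix $g^\pi\in\mathcal G$ and $(A^\pi,B^\pi)\in\Delta_\pi$ whose images under $g^\pi$ differ by $\gamma_\pi>0$ at two related slots.

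In each round, choose one of these $\pi$ uniformly. Let $a$ send each colour independently to one of the $2n$ columns of $(A^\pi,B^\pi)$, chosen uniformly. Apply Lemma 4 with $g^\pi$ and $\gamma_\pi$.

Consider an unsettled pair. Given the past, with probability at least $\kappa=N^{-1}(2n)^{-2n}$ its pattern $\pi$ is chosen and $a$ sends its current image to $(A^\pi,B^\pi)$. Its matching then loses a matched pair of slots.

A matching has at most $n$ matched pairs, and the empty matching is preserved. So if a pair is unsettled after $n$ blocks of $k'$ rounds, some block produced no loss while the pair was unsettled. This has probability at most $n(1-\kappa)^{k'}$.

Choose $k'=C_1k$, where the integer $C_1$ depends only on $n$ and $N$, such that
$$n^3L^n(1-\kappa)^{k'}\le2^{-k}.$$
Let $D_2$ consist of those $X\in D_1$ that are settled with every member of $\mathcal Y(X)$. By averaging, fix an outcome with $|D_1\setminus D_2|\le2^{-k}|D_1|$. Denote the final network by $T^2$.

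*Step 4: the error.* Suppose $T^2_i(X)=T^2_j(Y)$ with $X,Y\in D_2$. Then $T^1_i(X)=T^1_j(Y)$, so some $Y'\in\mathcal Y(X)$ agrees with $Y$ on $R(j)$. In particular, $T^2_j(Y')=T^2_i(X)$.

The pattern $\pi$ of $(T^2(X),T^2(Y'))$ is preserved by $\mathcal G$, and $(X,Y')\in\Delta_\pi$. Compatibility gives
$$F_i(X)=F_j(Y')=F_j(Y).$$
Thus $T^2$ resolves $F$ on $D_2$, using at most $C_2k$ mixing layers, where $C_2$ is independent of the grid and of $F$.

Apply Lemma 3 and let the mesh tend to zero. This gives
$$\inf_{T\in\mathcal T_{C_2k}}\|T-F\|_{L^p(K)}\le2|K|^{1/p}\|F\|_{C(K)}\big(n^3(1-n^{-n})^k+2^{-k}\big)^{1/p}.$$
Take $k=\lfloor m/C_2\rfloor$. For $m<C_2$, use Lemma 3 with $D=\varnothing$ and enlarge $C$.

**Lower bound.** Fix a smooth $\chi$ supported in the Euclidean unit ball, with $\chi(0)=1$. Let $\mathcal G$ consist of the maps
$$g_i(X)=w\,\chi\Big(\frac{x_i-c}{r}\Big)\sum_{j=1}^n\chi\Big(\frac{x_j-c'}{r'}\Big),$$
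where $w\in\mathbb R^d$, $r,r'>0$ and $\|c-c'\|_2>r+r'$. This family is scalable, equivariant, and smooth in both inputs and parameters. It has the $S_n$-UAP by (2).

Such a map vanishes if all tokens lie in the closed ball $B(c,r)$, and also if none does. Given $T\in\mathcal T_m$, delete its mixing layers to obtain a token-wise map $f$. Follow a token $x\in[0,1]^d$ through $f$, recording at each deleted layer whether it lies in that layer's ball $B(c,r)$.

These records divide $[0,1]^d$ into at most $2^m$ Borel sets. One of them, $E$, has measure $\mu\ge2^{-m}$. By induction over the layers, $T=f$ on $E^n$.

Fix all tokens other than $x_2$ in $E$. The first coordinate of $f(x_1)-\sum_jx_j$ has absolute value below $\mu/4$ only on a set of $x_2\in[0,1]^d$ of measure at most $\mu/2$. Therefore
$$\|T-F\|_{L^p}^p\ge\mu^{n-1}\cdot\frac\mu2\cdot\Big(\frac\mu4\Big)^p,$$
which gives the stated bound.

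Finally, let $n=2$. Two samples in general position from different orbits share at most one token. If they share none, use $g=0$. Otherwise their token sets are $\{x,y\}$ and $\{x,y'\}$. Take $c=x$, $c'=y$, small radii and a small $w\ne0$. Only the token $x$ of the first sample moves, so all four outputs are distinct. ∎

## C Proofs for the applications

### C.1 Verification of the assumptions

**Feedforward families.** The condition of [1] says that $\mathcal H$ contains a non-affine Lipschitz map $h$ and is closed under $h\mapsto Wh(A\,\cdot-b)$. Some coordinate of $h$, restricted to some line, is a non-affine Lipschitz function $\lambda:\mathbb R\to\mathbb R$. It is therefore not a polynomial.

Taking $W$ and $A$ of rank at most one shows that $\mathcal H$ contains every map $w\lambda(\xi\cdot x+b)$. By [12], for continuous nonpolynomial $\lambda$, the functions $\lambda(\xi\cdot x+b)$ span a dense subspace of $C(\mathbb R^d)$. So $\mathcal H$ is spanning.

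**Normalization.** The map $\nu$ is continuous and injective. By the Tietze extension theorem, every continuous field on a compact set has the form $\varphi\circ\nu$ with $\varphi$ continuous on $\mathbb R^d$. Hence $\{h\circ\nu:h\in\mathcal H\}$ is spanning whenever $\mathcal H$ is.

**Analytic families.** Suppose $g(X;\theta)$ is analytic in $\theta$ on a connected open set, and $g(\cdot\,;\theta_0)=0$. Given a member of the family and a finite $D$, multiply the functions $\|g_i(X;\theta)-g_j(Y;\theta)\|_2^2$ over all pairs of slots that this member separates. The product is analytic and not identically zero. It is therefore nonzero at parameters arbitrarily close to $\theta_0$, which proves attenuability.

### C.2 Proofs of Corollary 1(1) and Corollary 2

With $W_Q=W_K=0$ and $W_V=\mathrm{Id}$, the map (3) averages $\nu(x_j)$ over $\mathcal N(i)$. Given finitely many tokens $c$, choose $a(c)$ so that the first coordinates of $\nu(a(c))$ are linearly independent over $\mathbb Q$. Distinct nonempty sets of tokens then have distinct averages.

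Let $D$ be a finite set of samples in general position, and put $T^0=\mathrm{Id}$. Repeated use of Lemma 4 with small $\gamma$ gives $T^s\in\mathcal T_s$ such that, for $X,Y\in D$, the equality $T^{s+1}_i(X)=T^{s+1}_j(Y)$ implies
$$T^s_i(X)=T^s_j(Y),\qquad\{T^s_l(X):l\in\mathcal N(i)\}=\{T^s_l(Y):l\in\mathcal N(j)\}.\tag{7}$$

For dense attention, $T^1_i(X)=T^1_j(Y)$ thus implies that $Y$ is a permutation of $X$ taking $i$ to $j$. So $T^1$ resolves every $S_n$-equivariant map, and Lemma 3 proves Corollary 1(1).

For diameter $r$, suppose $T^{r+1}_i(X)=T^{r+1}_j(Y)$. Apply (7) along paths of length at most $r$ from $i$. For each $l\in[n]$, this gives an index $\sigma(l)$ with $T^1_l(X)=T^1_{\sigma(l)}(Y)$, where $\sigma(i)=j$.

One more application of (7), together with general position, shows that $\sigma$ is a permutation with $x_l=y_{\sigma(l)}$ and $\sigma(\mathcal N(l))=\mathcal N(\sigma(l))$. So $T^{r+1}$ resolves every $\operatorname{Aut}(\mathcal N)$-equivariant map. Lemma 3 gives the first assertion of Corollary 2.

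For the second, take $n=6$ and
$$\mathcal N(6)=[6],\qquad\mathcal N(i)=\{j\in[5]:|i-j|\le1\}\cup\{6\}\quad(i\le5).$$
The diameter is $2$, and the only nontrivial automorphism reflects the path $1,\dots,5$.

With two mixing layers, output $1$ depends only on the first layer's outputs at positions $1,2,6$. All three are unchanged when $x_4$ and $x_5$ are swapped. Hence the equivariant target with $F_1=x_4$, $F_5=x_2$ and all other outputs zero cannot be approximated on $[0,1]^{d\times6}$. ∎

### C.3 Proof of Corollary 1(2)

Use only the mixing layers $g_i(X)=\frac tn\sum_j\nu(x_j)$, which belong to (3) and are defined at all lengths.

The proofs of Lemma 1(i)–(ii) and Lemmas 5–6 use compactness only to obtain boundedness and uniform continuity. They invoke Lemma 1(iii) only for token-wise fields, where the length plays no role. They therefore apply to length-preserving maps on $\bigsqcup_n\mathbb R^{d\times n}$, with compact sets replaced by the sets $\{\|X\|\le R\}$. Continuity is replaced by boundedness and uniform continuity on each such set, uniformly in $n$. All our layers have this property.

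Let $\mathcal A$ be the resulting algebra. It contains the coordinates of $\frac1n\sum_j\nu(x_j)$. It then contains those of $\frac1n\sum_jx_j$, because dilations are safe and, in the RMS case, $\sqrt{\epsilon_0}\,\nu(\delta x)/\delta\to x$ locally uniformly as $\delta\to0$.

Let $\varphi$ be a polynomial in the first $d_{\rm in}$ coordinates. By Lemma 6, the token-wise map replacing the last coordinate by $\varphi$ is safe. Thus $\mathcal A$ contains $\frac1n\sum_j\varphi(x_j)$, as well as $\varphi(x_i)$.

The functions $(x,\mu)\mapsto\varphi(x)$ and $(x,\mu)\mapsto\int\varphi\,d\mu$ separate the points of the compact space $\Omega\times\mathcal P(\Omega)$. By Stone–Weierstrass, each coordinate of $\Lambda$ is within $\varepsilon/2$ of a polynomial in these functions. These polynomials define elements $u_k\in\mathcal A$ depending only on the first $d_{\rm in}$ rows.

By Lemmas 6(ii) and 1(i), one network approximates the map that adds each $u_k$ to coordinate $d_{\rm in}+k$, within $\varepsilon/2$ on $\mathrm{In}(\Omega^n)$ for all $n$. ∎

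### C.4 Proof of Corollary 3

Let $\mathcal G$ preserve a matching $\sigma:S\to S'$. By (M), $|R(l)|=|R(\sigma(l))|$ for $l\in S$, so $\sigma(l)=l$. Since no edge leaves $S$, it is an initial segment of $[n]$.

Conversely, (M) shows that the identity on every initial segment is preserved. The compatible maps are therefore exactly the causal maps, and Theorem 1 applies. ∎
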